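# Limits of Subspace Clustering Using Rank Approximation: A Worst-Case Redundancy Threshold for Isotropic Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Low-rank subspace clustering minimizes a surrogate of the rank and then clusters the magnitudes of the resulting coefficients. The log-determinant method of Peng, Kang, Li and Cheng seeks better clusters through a better surrogate. We prove a limit on this approach for noiseless isotropic data, in which both the clusters and the arrangement of subspaces are tight frames. Let $r$ be the sum of the subspace dimensions divided by the dimension of their span, and let $\lambda$ be the second eigenvalue of the normalized squared-cosine graph within a cluster. For every $r\in\{2,4,8,\dots\}$ and $\varepsilon>0$, we construct data on nearly orthogonal subspaces with $r\lambda\le1+\varepsilon$. The correct partition is unique, and sparse subspace clustering recovers it. Yet every orthogonally equivariant representation, followed by any rule that sees only magnitudes, has expected error rate at least $1/2-\varepsilon$ when the points are randomly ordered. Conversely, if $r\lambda<1$, the noiseless log-determinant model with the squared angular affinity has error rate $O((r-1)\mu^2/(1-r\lambda)^2)$, where $\mu$ is the largest cosine between a point and another subspace. Thus, as $\mu\to0$, the worst-case threshold at these redundancies is exactly $r\lambda=1$.

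**Categories and Subject Descriptors:** I.5 [Pattern Recognition]: Clustering

**Keywords:** Subspace clustering, rank approximation, angular affinity, lower bound, tight frame

## 1. INTRODUCTION

Collections of face images and motion trajectories are commonly modeled by a union of low-dimensional subspaces, and subspace clustering asks which points share a subspace. Low-rank methods answer in two stages. They first express the data matrix as $A\approx AX$ with a penalty on the singular values of $X$. They then turn $X$ into a nonnegative affinity matrix and partition the resulting graph.

Peng, Kang, Li and Cheng [16] use the penalty $\log\det(I+X^TX)$ in place of the nuclear norm, together with an affinity made of powers of cosines. Their method, SCLA, improves on the accuracy of its predecessors on standard benchmarks. It is natural to ask how much more can be gained from a still better rank approximation, a better exponent, or a better graph partitioning algorithm.

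The classical theory does not answer this question. It gives a block diagonal representation when the subspaces are independent, that is, when the *redundancy* $r$, their total dimension divided by the dimension of their span, equals one. For $r>1$ the representation need not be block diagonal, but it may still determine the clusters. To rule out all improvements, one must show that the affinity matrix has lost information that the data contain.

We do this for noiseless isotropic data. The answer is a balance between $r$ and an eigenvalue $\lambda$ that is small when the clusters are cohesive. Our lower bounds apply to *magnitude methods* (Definition 3.3). These combine a first stage such as the SCLA iteration, or the unique minimizer of any unitarily invariant penalty under $A=AX$, with an arbitrary rule that sees only absolute values. The main contributions are as follows.

- **A lower bound.** For every $r\in\{2,4,8,\dots\}$, every magnitude method misclassifies nearly half of the points on some data with $r\lambda\le1+\varepsilon$ (Theorem 3.2). These data have a unique correct partition, which a maximal-support solution of sparse subspace clustering recovers exactly.
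- **Arbitrary cluster shapes.** Any unit-norm tight frame of $m$ points in general position in $\mathbb R^d$, with $d<m<2d$, is the cluster shape of a hard instance at redundancy two. With larger clusters and larger redundancy, the unavoidable error rate approaches one (Theorem 3.1).
- **A matching guarantee.** We give a deterministic error bound for the angular affinity on dependent subspaces (Theorem 4.1). On isotropic data with exponent two, it tends to zero with the overlap between subspaces whenever $r$ and $\lambda$ are fixed and $r\lambda<1$. The constant one is therefore optimal (Corollary 4.2).

Section 2 reviews related work. Section 3 gives the formulation, the construction and the lower bounds. Section 4 proves the guarantee, Section 5 works out an example with 36 points, and Section 6 concludes.

## 2. RELATED WORK

We review the methods to which our results apply, and then the tools that we borrow. Throughout, $|E|$ is the entrywise absolute value of $E$, $\circ$ is the entrywise product, and $J_q$ is the $q\times q$ all-ones matrix. The columns of $A$ are $a_1,\dots,a_n$, and $P$ is the orthogonal projection onto the row space of $A$.

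### 2.1 Log-Determinant Approximation (SCLA)

With $F(X)=\log\det(I+X^TX)$, the model of [16] is

$$\min_{X,S,B}\ F(X)+\alpha\|S\|_l+\beta\|A-B-S\|_F^2+\gamma\|B-BX\|_F^2,\tag{1}$$

where $\|S\|_l$ is $\|S\|_1$ or $\|S\|_{2,1}$. Its solver starts from $S=Y=\Lambda=0$. Each iteration obtains $X$ by shrinking the singular values of $I-Y-\Lambda/\rho$, and then sets

$$\begin{aligned}B&\leftarrow\beta(A-S)(\gamma YY^T+\beta I)^{-1},& S&\leftarrow\operatorname{soft}_{\alpha/2\beta}(A-B),\\ Y&\leftarrow(2\gamma B^TB+\rho I)^{-1}(\rho I-\rho X-\Lambda),&\Lambda&\leftarrow\Lambda+\rho(Y-I+X).\end{aligned}\tag{2}$$

The soft threshold acts on entries or on columns, according to the norm, and the penalty $\rho>0$ grows geometrically.

From the skinny SVD $X=U\Sigma V^T$, SCLA normalizes the rows of $U\Sigma^{1/2}$ to unit vectors $y_i$ and forms the *angular affinity*

$$W_{ij}=|\langle y_i,y_j\rangle|^\phi.\tag{3}$$

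Let $Z$ be the diagonal matrix of row sums of $W$, and let $L=Z^{-1/2}WZ^{-1/2}$. We take the final step in its standard form [14]: collect $K$ leading eigenvectors of $L$, normalize the rows, and run $k$-means with $K$ centers. Powered cosines appear earlier in [9, 12], and Ji, Salzmann and Li [8] interpret them as a polynomial kernel.

The *noiseless model* minimizes $F(X)$ subject to $A=AX$. Its unique solution is $P$. Indeed, a feasible $X$ has the form $P+E$ with $PE=0$, so $X^TX=P+E^TE$.

### 2.2 Low Rank Representation (LRR) and Other Surrogates

The matrix $P$ is the shape interaction matrix of Costeira and Kanade [2]. It also solves noiseless LRR [12], and low rank subspace clustering [18] leads to thresholded versions of it. Yu and Schuurmans [21] show that $P$ is optimal under $A=AX$ for every unitarily invariant norm. Proposition 3.1 below is a variant of their observation. Lu et al. [13] prove block diagonality for a broad family of penalties. These block diagonality results assume independent subspaces.

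Thresholded inner products have guarantees for dependent subspaces [7, 11, 19] when the points are drawn at random within each subspace. Theorem 4.1 uses neither randomness nor thresholding.

### 2.3 Sparse Subspace Clustering (SSC)

Noiseless SSC [4] solves, for each point,

$$\min_c\|c\|_1\quad s.t.\quad Ac=a_i,\ \ c_i=0,\tag{4}$$

and joins $i$ to the support of $c$. No coordinate takes opposite signs in two minimizers, since their midpoint would have a smaller norm. Averaging therefore gives a *maximal-support* minimizer, whose support contains the supports of all others.

SSC can avoid false connections between dependent subspaces [4, 17], and we use the dual certificate technique of [17]. Wang, Xu and Leng [20] contrast this with the denser solutions of LRR. False connections alone, however, do not prevent a later stage from finding the clusters.

### 2.4 Tight Frames

The closest earlier examples that we know are the Steiner equiangular tight frames [6]. They are disjoint unions of regular simplices [5], and all off-diagonal entries of $|P|$ are equal. They have only $d+1$ points per $d$-dimensional subspace, and they also confuse SSC: in an equiangular tight frame, (4) has a minimizer that uses all other points with equal magnitude.

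Our lifting operation extends the design-and-Hadamard construction of [6] to general matrices. We also use the Naimark complement $P\mapsto I-P$. That it preserves magnitudes when the diagonal is $1/2$ is a matrix form of a classical ambiguity in crystallography [15]. We are not aware of an earlier lower bound that separates all magnitude methods from SSC, or that is matched by an algorithm.

## 3. FORMULATION AND LOWER BOUNDS

### 3.1 Isotropic Data

The points form $K$ clusters $C_1,\dots,C_K$ of size $m$, each spanning a subspace of dimension $d<m$. Let $\Pi_k$ be the projection onto the $k$th subspace, $\Pi$ the projection onto the span of all points, and $D=\operatorname{rank}A$. The *error rate* of a partition into at most $K$ groups is the fraction of points misclassified under the best one-to-one matching of groups to clusters.

**DEFINITION 3.1.** *The data are* isotropic *with redundancy $r$ if all points have unit norm and*

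$$\sum_{i\in C_k}a_ia_i^T=\frac md\,\Pi_k\ \text{ for all }k,\qquad\sum_k\Pi_k=r\,\Pi.$$

In this case $r=Kd/D$ and $A^TA=(n/D)P$. We measure cohesiveness and separability by

$$\lambda=\max_k\lambda_2\Big(\frac dm\big[\langle a_i,a_j\rangle^2\big]_{i,j\in C_k}\Big),\qquad\mu=\max_k\max_{i\notin C_k}\|\Pi_ka_i\|,\tag{5}$$

where $\lambda_2$ is the second largest eigenvalue. The matrix in (5) is doubly stochastic with trace $d$, so $\lambda\ge(d-1)/(m-1)$. Thus $1/\lambda$ is at best about the number of points per dimension.

A lower bound is informative only if the data have a clear answer. We require the following of our examples.

**DEFINITION 3.2.** *The data are* well posed *if*

1. *the clusters are the only sets of $m$ points that span at most $d$ dimensions;*
2. *every minimizer of (4) is supported in the cluster of $a_i$; and*
3. *the connected components of the graph of maximal-support minimizers are exactly the clusters.*

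### 3.2 What a Rank Approximation Can See

**DEFINITION 3.3.** *A* magnitude method *on isotropic data has two stages. The first returns*

$$X=aP+b(I-P),\tag{6}$$

*with scalars $a,b$ that do not depend on the order of the columns. The second is any rule, possibly randomized and of unlimited running time, that maps $(a,b,|P|,K)$ to a partition into at most $K$ groups.*

The second stage can compute $|X|$ and $|A^TA|$. It can also compute (3) for every $\phi$, because $U\Sigma U^T=|a|P+|b|(I-P)$. So the definition allows any exponent, thresholding, normalization and graph partitioning algorithm. The next proposition shows that it also allows any choice of rank approximation.

**PROPOSITION 3.1.** *On isotropic data, each of the following is a first stage in the sense of Definition 3.3.*

*(i) Any map with $X(OAR)=R^TX(A)R$ for all orthogonal $O,R$. This includes the minimizer of the noiseless model, or of (1) with $S=0$, for any unitarily invariant $F$, provided that the minimizing $X$ is unique.*

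*(ii) Any given iterate of (2), with any scalar rule that fixes zero as the singular value shrinkage. For $\|S\|_{2,1}$ the positive parameters are arbitrary. For $\|S\|_1$ we require $\max_{ij}|A_{ij}|\le\alpha/2\beta$.*

PROOF. (i) If an orthogonal $R$ commutes with $P$, then $AR$ and $A$ have the same Gram matrix. Hence $OAR=A$ for some orthogonal $O$, and $X(A)$ commutes with $R$. Taking $R=2P-I$ shows that $X(A)$ preserves the range and the kernel of $P$. On each of these it commutes with all orthogonal maps, so it is scalar. Permutation matrices $R$ give independence of the order.

(ii) Matrices of the form (6) are closed under sums, products, inverses and singular value shrinkage. Also $A(aP+b(I-P))=aA$ and $A^TA=(n/D)P$. Since the columns have unit norm, the columnwise threshold maps multiples of $A$ to multiples of $A$. By induction, $X,Y,\Lambda$ have the form (6) and $B,S$ are multiples of $A$, with coefficients that depend on the data only through $n/D$. For the entrywise threshold, $S=0$ gives $B=\theta A$ with $0<\theta\le1$, so $S$ remains zero. □

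The condition for $\|S\|_1$ can be met in all our examples. Stacking $N$ copies of $A$ and dividing by $\sqrt N$ makes the entries small without changing $A^TA$.

### 3.3 Construction

A *uniform projection* is a real symmetric idempotent matrix with constant positive diagonal. If $G$ is one, of order $m$ and diagonal $p$, then $G/p$ is the Gram matrix of unit vectors $g_1,\dots,g_m\in\mathbb R^d$, where $d=pm$ and $\sum_vg_vg_v^T=I/p$. We call these vectors the *frame* of $G$. Every unit-norm tight frame arises in this way, and such frames exist for all $m\ge d\ge1$ [1]. We call $G$ *connected* if the graph of its nonzero entries is connected.

Consider first the points $g_{v_1}\otimes g_{v_2}$, arranged in a square. Their affinity cannot distinguish rows from columns, but these data are ambiguous, since both rows and columns span $d$ dimensions. Our plan is to replace the first factor by vectors that have the same pattern of magnitudes and no short linear dependencies.

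**DEFINITION 3.4.** *An $(\eta,\delta)$-decoy for $G$ is a uniform projection $H$, with diagonal $1/r_0$ and $m\times m$ blocks $H_{\tau\tau'}$, such that*

$$r_0|H|=\Omega\otimes|G|/p\qquad\text{and}\qquad r_0H_{\tau\tau}\succeq\eta I\ \text{ for all }\tau,\tag{7}$$

*where $\Omega$ has unit diagonal and off-diagonal entries in $[0,\delta]$.*

#### 3.3.1 Lifting

Let $\mathcal V$ be a finite set with $s$ partitions into *lines* of size $q$, such that two distinct points share a line in at most one partition. Label the points of each line bijectively by $1,\dots,q$. Suppose that $s$ is a power of two, and let $\xi_1,\dots,\xi_s$ be an orthonormal basis of $\mathbb R^s$ with entries $\pm s^{-1/2}$.

For a $q\times q$ matrix $E$, let $E^{(z)}$ be the matrix on $\mathcal V$ with a copy of $E$ on every line of partition $z$ and zeros elsewhere. The *lift* of $E$ is

$$\widehat E=\sum_{z=1}^sE^{(z)}\otimes\xi_z\xi_z^T.$$

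**LEMMA 3.1.** *(i) An orthogonal change of basis, independent of $E$, turns $\widehat E$ into a direct sum of copies of $E$.*

*(ii) Suppose that $E$ has constant diagonal $c$. The entry of $\widehat E$ at $((x,i),(x',i'))$ is $c\,\mathbf 1_{i=i'}$ if $x=x'$. It is $\pm E_{vv'}/s$ if $x\ne x'$ share a line and have labels $v,v'$ there. Otherwise it is zero.*

PROOF. Changing to the basis $(\xi_z)$ gives $\bigoplus_zE^{(z)}$, which proves (i). The entry in (ii) is $\sum_zE^{(z)}_{xx'}\xi_z(i)\xi_z(i')$. For $x=x'$ use $\sum_z\xi_z\xi_z^T=I$. For $x\neq x'$ at most one term is nonzero. □

As a first application, lift a uniform projection using the axis-parallel lines of $\{1,\dots,q\}^s$, with $s\ge1/\delta$. This shows that **for every rational $c\in(0,1)$ and $\delta>0$, there is a uniform projection with diagonal $c$ and off-diagonal magnitudes at most $\delta c$.**

#### 3.3.2 Constructing a Decoy

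**LEMMA 3.2.** *Let $G$ be a uniform projection of order $m$ with diagonal $p\in(1/2,1)$. Let $M$ be a uniform projection with diagonal $1/(2p)$ and off-diagonal magnitudes at most $\delta/(2p)$. Then*

$$H=I-M\otimes G$$

*is a $(2-1/p,\delta)$-decoy for $G$ with $r_0=2$. The eigenvalues of $2H_{\tau\tau}$ are $2$ and $2-1/p$, with multiplicities $(1-p)m$ and $pm$.*

PROOF. The projection $M\otimes G$ has diagonal $1/2$. Its complement $H$ has the same diagonal and opposite off-diagonal entries. Therefore $2|H|=(2p|M|)\otimes|G|/p$. Finally, $2H_{\tau\tau}=2I-G/p$. □

#### 3.3.3 Constructing Cohesive Clusters

Lemma 3.2 allows fewer than two points per dimension. Tensor powers remove this restriction, but they do not decrease $\lambda$. We decrease it by a second lift.

Fix $t\ge1$ and $h=2^j$ with $j\ge1$. The matrix $V=(2I_4-J_4)^{\otimes j}$ is symmetric, has entries $\pm1$ and unit diagonal, and satisfies $V^2=h^2I$. Hence $G_0=(I+V/h)/2$ is a uniform projection of order $h^2$, with diagonal $p_0=(h+1)/(2h)$ and off-diagonal entries $\pm1/(2h)$. Put

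$$G_1=G_0^{\otimes t},\qquad p=p_0^t,\qquad q=h^{2t}.$$

Identify the index set $(\mathbb F_2^{2j})^t$ of $G_1$ with the additive group of the field $\mathbb F_q$. The magnitude of $(G_1)_{vv'}$ depends only on which of the $t$ coordinates of $v$ and $v'$ agree. Thus, for $v\ne v'$, we can write

$$(G_1)_{vv'}^2=w(v-v'),\qquad\max w=\frac{p^2}{(h+1)^2}.$$

Take $\mathcal V=\mathbb F_q^2$ and the $s=q$ pairwise nonparallel directions

$$\theta_0=(1,0),\qquad\theta_z=(z,z^2)\quad(z\in\mathbb F_q,\ z\neq0).\tag{8}$$

On each line of direction $\theta_z$, choose a base point $x$ and give $x+v\theta_z$ the label $v$. Let $G=\widehat G_1$. This is a uniform projection of order $m=q^3$ and diagonal $p$.

**LEMMA 3.3.** *This projection $G$ has the following properties.*

*(i) The largest magnitude of an inner product between distinct frame vectors is $\mu_G=1/(q(h+1))$.*

*(ii) $\lambda_2(G\circ G/p)\le p\,(1+(h+1)^{-2})<1$. In particular, $G$ is connected.*

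*(iii) When (4) is solved on the frame of $G$, the graph of maximal-support minimizers is connected.*

*(iv) For every $\delta>0$, $G$ has a $((2/(h+1))^t,\delta)$-decoy $H$ with $r_0=2^t$. A fraction $(1-p_0)^t$ of the eigenvalues of $r_0H_{\tau\tau}$ equal $2^t$, and the others are at most $2^t/(h+1)$.*

PROOF. (i) This follows from Lemma 3.1(ii).

(ii) The same lemma gives $G\circ G=p^2I+q^{-2}N\otimes J_q$, where $N_{x,x+v\theta_z}=w(v)$ for $v\ne0$ and all other entries of $N$ vanish. Let $\psi:\mathbb F_q\to\{\pm1\}$ be a nontrivial additive character. The eigenvectors of $N$ are the characters $x\mapsto\psi(c_1x_1+c_2x_2)$, and the corresponding eigenvalue is

$$\sum_{v\ne0}w(v)\Big[\psi(vc_1)+\sum_{z\ne0}\psi\big(v(c_1z+c_2z^2)\big)\Big]\ \le\ \sum_{v\ne0}w(v)\sum_{z\in\mathbb F_q}\psi\big(v(c_1z+c_2z^2)\big).$$

Suppose that $(c_1,c_2)\ne0$. In characteristic two, the map $z\mapsto c_1z+c_2z^2$ is additive. It has at most two zeros, so its image has index at most two. At most one nontrivial character is trivial on this image. The last inner sum is therefore $q$ for at most one $v\ne0$, and zero for the others.

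It follows that all but one of the eigenvalues of $N$ are at most $q\max w$. Hence all but one of the eigenvalues of $G\circ G$ are at most $p^2+\max w$. This gives the bound, which is at most $\frac34\cdot\frac{10}9<1$. A disconnected $G$ would give $G\circ G/p$ a repeated eigenvalue one.

(iii) If $g_v=\sum_{v'\ne v}c_{v'}g_{v'}$, then taking the inner product with $g_v$ gives $\|c\|_1\ge1/\mu_G$. For $1\le i\le t$, let $E_i$ be the lift of $I\otimes\dots\otimes G_0\otimes\dots\otimes I$, with $G_0$ in position $i$. Lemma 3.1(i) gives $GE_i=G$, and so

$$(1-p_0)\,g_v=\sum_{v'\ne v}(E_i)_{v'v}\,g_{v'}.$$

The sum has $q^2(h^2-1)$ nonzero coefficients, each of magnitude $1/(2hq)$. After division by $1-p_0=(h-1)/(2h)$, their $l_1$ norm is $q(h+1)=1/\mu_G$. All these representations are therefore optimal.

Together they join two indices in $\mathcal V\times\{1,\dots,q\}$ whenever their points in $\mathcal V$ share a line and their labels differ in exactly one coordinate. Such steps connect all indices over a line, and lines in two directions connect the plane.

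(iv) Let $H_0$ be the decoy for $G_0$ from Lemma 3.2. Regroup $H_0^{\otimes t}$ into $q\times q$ blocks. Each block is a tensor product of matrices $\mathbf 1_{\tau=\tau'}I-M_{\tau\tau'}G_0$, so it has constant diagonal. Moreover $2^t|H_0^{\otimes t}|=\Omega^{\otimes t}\otimes|G_1|/p$, where $\Omega=2p_0|M|$.

Let $H$ be obtained by lifting every block. By Lemma 3.1(i), $H$ is a projection. By Lemma 3.1(ii), it has diagonal $2^{-t}$ and satisfies $2^t|H|=\Omega^{\otimes t}\otimes|G|/p$. The block $2^tH_{\tau\tau}$ is orthogonally similar to a direct sum of copies of $(2I-G_0/p_0)^{\otimes t}$. Each factor has eigenvalues $2$ and $2/(h+1)$, in proportions $1-p_0$ and $p_0$. □

#### 3.3.4 Assembling the Data

Algorithm 1 combines a cluster shape with a decoy.

> **Algorithm 1: Constructing a hard data set**
>
> **Input:** a uniform projection $G$, a decoy $H$ for $G$, and an integer $\ell\ge2$.
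>
> 1. Let $(g_v)$ be the frame of $G$, and let $(u_k)$ be the frame of $H^{\otimes(\ell-1)}$.
> 2. Set $a_{k,v}=u_k\otimes g_v$ and $C_k=\{(k,v):1\le v\le m\}$.
>
> **Output:** the points $a_{k,v}$, in uniformly random order.

Every cluster is an isometric copy of the frame of $G$. Since $\Pi_k=u_ku_k^T\otimes I$, the data are isotropic, with

$$r=r_0^{\ell-1},\qquad\lambda=\lambda_2(G\circ G/p),\qquad\mu\le\max\Big\{\delta,\ \max_{v\ne v'}|G_{vv'}|/p\Big\}.\tag{9}$$

We can also index the points by $(\tau;v_1,\dots,v_\ell)$. Here $\tau$ lists the block indices in the $\ell-1$ decoy factors, $v_1,\dots,v_{\ell-1}$ are the positions within these blocks, and $v_\ell=v$. Then (7) gives

$$|A^TA|=\Omega^{\otimes(\ell-1)}\otimes(|G|/p)^{\otimes\ell}.\tag{10}$$

Let $\mathcal C^i$ be the partition whose parts are obtained by varying only $v_i$. The true partition is $\mathcal C^\ell$. We call the parts of the other partitions *rival clusters*. The Gram matrix of a rival cluster is a diagonal block of $r_0H$, so its points are linearly independent when $\eta>0$.

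### 3.4 Theoretical Analysis

**PROPOSITION 3.2.** *On the output of Algorithm 1, every magnitude method has expected error rate at least*

$$1-\frac1\ell-\frac{\ell-1}{2m}.\tag{11}$$

PROOF. Fix an ordering of the indices. Exchanging $v_i$ with $v_\ell$, for $i=1,\dots,\ell$, gives $\ell$ orderings of the data, whose true partitions are $\mathcal C^1,\dots,\mathcal C^\ell$. By (10), they all have the same $|P|$. The second stage therefore receives the same input in each case, and for a fixed random seed it returns the same partition.

Let $T$ be an output group, and let $T_i\in\mathcal C^i$ be the part matched to it in the $i$th case. Parts of different partitions share at most one point, so

$$\sum_{i=1}^\ell|T\cap T_i|\le|T|+\binom\ell2.$$

Summing over at most $K$ groups, the $\ell$ cases together have at most $n+K\binom\ell2$ correctly classified points. Divide by $\ell n=\ell Km$, and average over the seed and the initial ordering. □

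**PROPOSITION 3.3.** *Let $G$ be connected with $p<1$, and fix $\eta>0$ and $\ell\ge2$. If $\delta$ is small enough in terms of $G,\eta,\ell$, then for every $(\eta,\delta)$-decoy the output of Algorithm 1 satisfies conditions 1 and 2 of Definition 3.2. Moreover, the minimizers of (4) are exactly those obtained by solving (4) within each cluster.*

PROOF. Group the vectors $u_k$ according to $\tau$. Each group has $m_1=m^{\ell-1}$ members and Gram matrix at least $\eta_1I$, where $\eta_1=\eta^{\ell-1}$. Inner products between groups have magnitude at most $\delta$.

*Uniqueness.* Assume that $m\delta<\eta_1$. The Gram matrix of at most $m$ of the $u_k$ is at least $(\eta_1-m\delta)I$, so these vectors are linearly independent. Let $T$ be a set of $m$ points, and put $T_k=\{v:(k,v)\in T\}$. The subspaces that $T$ draws from are independent, and $0\preceq G_{T_kT_k}\preceq I$. Hence

$$\dim\operatorname{span}T=\sum_k\operatorname{rank}G_{T_kT_k}\ge\sum_k\operatorname{tr}G_{T_kT_k}=pm=d.$$

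Equality forces each $G_{T_kT_k}$ to be a projection. Since $G^2=G$, all entries of $G$ between $T_k$ and its complement then vanish. By connectedness each $T_k$ is empty or full, so $T$ is a cluster.

*Sparse representation.* Fix $(k,v)$. The problem (4) within $C_k$ is feasible, because $(1-p)g_v=\sum_{v'\ne v}G_{v'v}g_{v'}$. Let $\vartheta_v\ge1$ be its value. Linear programming duality gives a vector $g^*$ with

$$\langle g^*,g_v\rangle=\vartheta_v,\qquad|\langle g^*,g_{v'}\rangle|\le1\quad(v'\ne v).$$

In the span of the group of $u_k$, let $u^*$ have inner product one with $u_k$ and zero with the other members. Its coefficients form a column of the inverse Gram matrix, so their $l_1$ norm is at most $\sqrt{m_1}/\eta_1$. Thus $|\langle u^*,u_{k'}\rangle|\le\sqrt{m_1}\,\delta/\eta_1$ for all $k'\ne k$.

Take $\delta$ so small that $\sqrt{m_1}\,\delta\max_v\vartheta_v\le\eta_1/2$. Split any feasible $c$ in (4) into its parts inside and outside $C_k$. The inner product of $a_{k,v}=Ac$ with $u^*\otimes g^*$ gives

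$$\vartheta_v\le\|c_{\rm in}\|_1+\tfrac12\|c_{\rm out}\|_1.$$

Since $\vartheta_v$ is attained within $C_k$, every minimizer has $c_{\rm out}=0$. □

**THEOREM 3.1.** *Let $d<m<2d$, and let $g_1,\dots,g_m$ be a unit-norm tight frame for $\mathbb R^d$ in which any $d$ vectors are independent. For every $\ell\ge2$ there are well-posed isotropic data of redundancy $2^{\ell-1}$, with all clusters isometric to this frame, on which every magnitude method has expected error rate at least (11) under a random ordering. Every rival cluster has Gram matrix at least $(2-m/d)I$.*

PROOF. The frame is connected. Otherwise it would split into two orthogonal parts, each spanning a proper subspace and hence consisting of independent vectors, which would give $m\le d$.

Apply Algorithm 1 to the decoy of Lemma 3.2, with small $\delta$. Propositions 3.2 and 3.3 give everything except condition 3 of Definition 3.2. Any representation of $g_v$ uses at least $d$ other frame vectors. Hence every component of the SSC graph has at least $d+1>m/2$ points, and each cluster is a single component. □

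Regular simplices satisfy the hypothesis for every $m=d+1\ge3$. So the error rate can be forced arbitrarily close to one by taking $\ell$ and $m/\ell$ large. The next theorem is our main lower bound.

**THEOREM 3.2.** *Let $t\ge1$, and let $h\ge2$ be a power of two. There are well-posed isotropic data with $m=h^{6t}$, $m/d=2^t(1+1/h)^{-t}$ and*

$$r=2^t,\qquad r\lambda\le\Big(1+\frac1h\Big)^t\Big(1+\frac1{(h+1)^2}\Big),\qquad\mu\le\frac1{h^{2t}(h+1)},$$

*on which every magnitude method has expected error rate at least $\frac12-\frac1{2m}$ under a random ordering. The rival clusters are linearly independent, and projection onto any $d$-dimensional subspace retains at most a fraction*

$$\Big(1-\frac1h\Big)^t+\frac1{h+1}\Big(1+\frac1h\Big)^t\tag{12}$$

*of the total squared norm of a rival cluster.*

PROOF. Run Algorithm 1 with $\ell=2$ and the $G$ and $H$ of Lemma 3.3. There $\eta$ does not depend on $\delta$, so we can take $\delta\le\mu_G$ small enough for Proposition 3.3. That proposition and Lemma 3.3(iii) show that the data are well posed. The parameters follow from (9) and Lemma 3.3(i, ii), and the error bound is Proposition 3.2.

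The largest squared norm that a $d$-dimensional subspace can retain is the sum of the $d$ largest eigenvalues of the Gram matrix. By Lemma 3.3(iv), this is at most $2^t(1-p_0)^tm+2^td/(h+1)$. Division by $m$ gives (12). □

For fixed $t$ and $h\to\infty$, the bound on $r\lambda$ tends to one and $\mu$ tends to zero. A second regime shows that the failure does not require the rival clusters to be nearly low-dimensional. Let $t=ch$ for a fixed positive integer $c$. Then $r\lambda\le e^c+o(1)$, while (12) tends to $e^{-c}$. At a large constant value of $r\lambda$, most of the squared norm of a rival cluster thus lies outside any given $d$-dimensional subspace. Its affinities are still identical to those of a true cluster.

## 4. SUBSPACE CLUSTERING BELOW THE THRESHOLD

We now show that the angular affinity reaches the limit of Theorem 3.2. The main observation is that $W$ is dominated by its own block diagonal part, up to a factor equal to the redundancy, however many subspaces there are. The remaining steps follow the perturbation argument of [3] and the $k$-means argument of [10]. We assume that $k$-means returns a solution whose cost is at most $\omega\ge1$ times the optimum.

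The first result does not require isotropy. Let $y_1,\dots,y_n$ be any unit vectors, divided into $K$ clusters of size $m\geq2$, and form $W$ and $L$ as in Section 2.1. We use the following quantities.

- $\bar r$ is the spectral norm of $\sum_k\bar\Pi_k$, where $\bar\Pi_k$ projects onto $\operatorname{span}\{y_i:i\in C_k\}$.
- Among the diagonal blocks of $L$, $\nu_1$ is the smallest leading eigenvalue and $\nu_2$ is the largest second eigenvalue.
- $f_k$ is a nonnegative unit leading eigenvector of block $k$, extended by zeros, and $\zeta=m\min_k\min_{i\in C_k}f_k(i)^2$.
- $e_k$ is $Lf_k$ with its entries in $C_k$ set to zero.

**THEOREM 4.1.** *If $\phi$ is a positive even integer, $\zeta>0$ and $\bar r\nu_2<\nu_1$, then spectral clustering with (3) has error rate at most*

$$\frac{32(1+\sqrt\omega)^2}{\zeta K}\cdot\frac{\sum_k\|e_k\|^2}{(\nu_1-\bar r\nu_2)^2}.$$

PROOF. *Domination.* Let $\Gamma$ be the Gram matrix of the $y_i$, and let $\mathcal B$ set the off-diagonal blocks of a matrix to zero. If $x=\sum_kx_k$ with $\bar\Pi_kx_k=x_k$, then

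$$\|x\|^2=\sum_k\langle\bar\Pi_kx,x_k\rangle\le\sqrt{\bar r}\,\|x\|\Big(\sum_k\|x_k\|^2\Big)^{1/2}.$$

This says that $\Gamma\preceq\bar r\,\mathcal B(\Gamma)$. Multiply entrywise by the $(\phi-1)$th entrywise power of $\Gamma$, which is positive semidefinite. The Schur product theorem gives $W\preceq\bar r\,\mathcal B(W)$, and hence $L\preceq\bar r\,\mathcal B(L)$. On the orthogonal complement of $f_1,\dots,f_K$, we have $\mathcal B(L)\preceq\nu_2I$. Therefore

$$\lambda_{K+1}(L)\le\bar r\nu_2.\tag{13}$$

*Eigenvectors.* Let $\Psi$ contain the $K$ leading eigenvectors of $L$. Put $Q=I-\Psi\Psi^T$ and $\Phi=[f_1,\dots,f_K]$. We have $Lf_k=\sigma_kf_k+e_k$ with $\sigma_k\ge\nu_1$, so $(\sigma_kI-L)Qf_k=-Qe_k$. By (13),

$$\chi:=\sum_k\|Qf_k\|^2\le\frac{\sum_k\|e_k\|^2}{(\nu_1-\bar r\nu_2)^2}.$$

The singular values $c_i\in[0,1]$ of $\Psi^T\Phi$ satisfy $\sum_i(1-c_i^2)=\chi$. Thus some orthogonal $O$ gives $\|\Psi O-\Phi\|_F^2=2\sum_i(1-c_i)\le2\chi$. Rotation does not affect $k$-means costs, so we may replace $\Psi$ by $\Psi O$.

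For $i\in C_k$, row $i$ of $\Phi$ is $f_k(i)$ times the $k$th standard basis vector $\epsilon_k$. We use the inequality

$$\Big\|\frac{x}{\|x\|}-\frac{y}{\|y\|}\Big\|\le\frac{2\|x-y\|}{\|y\|},$$

which also holds if a zero row $x$ is left as zero. It shows that the normalized rows of $\Psi$ have total squared distance at most $\Delta=8m\chi/\zeta$ from their corresponding basis vectors.

*Rounding.* The optimal $k$-means cost is at most $\Delta$, so the returned cost is at most $\omega\Delta$. If $c(i)$ is the center assigned to point $i$, then

$$\sum_k\sum_{i\in C_k}\|c(i)-\epsilon_k\|^2\le(1+\sqrt\omega)^2\Delta.$$

Call $i\in C_k$ *bad* if $\|c(i)-\epsilon_k\|\ge1/\sqrt2$, and *good* otherwise. The number of bad points is $n_b\le2(1+\sqrt\omega)^2\Delta$. Good points of different clusters have different centers.

Suppose that $K_0$ clusters have no good point, so that $K_0m\le n_b$. The good points of the other $K-K_0$ clusters use disjoint nonempty sets of centers. At most $K_0$ of these sets have more than one member. Match each cluster whose good points use a single center to that center. At most $n_b+K_0m\le2n_b$ points are then misclassified. Dividing by $n=Km$ completes the proof. □

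**COROLLARY 4.1.** *Let the data be isotropic with $r\lambda<1$. Let $X$ solve the noiseless log-determinant model or, more generally, have the form (6) with $|a|\ne|b|$. With $\phi=2$, spectral clustering has error rate at most*

$$32(1+\sqrt\omega)^2\,\frac{(r-1)\,\mu^2}{(1-r\lambda)^2}.\tag{14}$$

PROOF. Since $U\Sigma U^T=|a|P+|b|(I-P)$, there is $\theta\ne0$ with $\langle y_i,y_j\rangle=\theta\langle a_i,a_j\rangle$ for $i\ne j$. Thus $W=\theta^2W_0+(1-\theta^2)I$, where $W_0=[\langle a_i,a_j\rangle^2]$ has constant row sums $mr/d$. The eigenvectors of $L$ and their order do not depend on $\theta$, so we may take $y_i=a_i$.

Now $\bar r=r$, $\nu_1=1/r$, $\nu_2=\lambda/r$, $f_k=\mathbf 1_{C_k}/\sqrt m$ and $\zeta=1$. Isotropy gives $(Lf_k)_i=\|\Pi_ka_i\|^2/(r\sqrt m)$ and $\sum_{k:\,i\notin C_k}\|\Pi_ka_i\|^2=r-1$. Hence

$$\sum_k\|e_k\|^2=\frac1{r^2m}\sum_i\sum_{k:\,i\notin C_k}\|\Pi_ka_i\|^4\le\frac{K(r-1)\mu^2}{r^2}.$$

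Substitute into Theorem 4.1. □

At $r=1$, the bound gives exact recovery, as in the classical theory. It does not depend on $K$, $m$ or $d$, and it does not require inner products within a cluster to exceed those between clusters.

**COROLLARY 4.2.** *Fix $r\in\{2,4,8,\dots\}$ and $\lambda_0\in(0,1)$. Let $\mathcal E(\mu_0)$ be the infimum, over magnitude methods, of the worst-case expected error rate on well-posed isotropic data with redundancy $r$, $\lambda\le\lambda_0$ and $\mu\le\mu_0$.*

*(i) If $r\lambda_0<1$, then $\mathcal E(\mu_0)\to0$ as $\mu_0\to0$. The noiseless log-determinant model with $\phi=2$ achieves this limit.*

*(ii) If $r\lambda_0>1$, then $\mathcal E(\mu_0)\ge1/2$ for every $\mu_0>0$.*

PROOF. Part (i) follows from (14). For part (ii), let $h\to\infty$ in Theorem 3.2 with $2^t=r$. □

For a general $\lambda_0\in(0,1)$, there is a power of two in $(1/\lambda_0,\,2/\lambda_0]$. The redundancy at which magnitude methods begin to fail, in the sense of Corollary 4.2, is therefore always determined to within a factor of two.

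## 5. AN EXAMPLE

A small instance can be checked by hand. Take $G=I_3-J_3/3$, $M=I_4-J_4/4$ and $\ell=2$, so that

$$P=(I_{12}-M\otimes G)\otimes G.$$

This describes 36 unit vectors in $\mathbb R^{12}$, lying on twelve planes with three points each. Here $r=2$ and $\lambda=1/2$. A point has index $(\tau;v_1,v_2)$, and Table 1 lists all inner products.

**Table 1: Inner products in the 36-point example**

| | $v_1,v_2$ both agree | only $v_2$ differs | only $v_1$ differs | both differ |
|---|---|---|---|---|
| same $\tau$ | $1$ | $-1/2$ | $+1/2$ | $-1/4$ |
| different $\tau$ | $1/3$ | $-1/6$ | $-1/6$ | $1/12$ |

A true cluster consists of three coplanar vectors at $120^\circ$. A rival cluster consists of three independent vectors at $60^\circ$. After taking absolute values, the two middle columns coincide. By Proposition 3.2, every magnitude method has expected error rate at least $1/3$.

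Any three of the vectors $u_k$ are independent. Within one group, their Gram matrix has eigenvalues $2,\frac12,\frac12$. Otherwise it is strictly diagonally dominant, because $\frac12+\frac13<1$. The twelve clusters are therefore the only coplanar triples.

The largest magnitude of an inner product between distinct points is $1/2$, so (4) has value at least two. Each point is minus the sum of its two cluster mates, which attains this value. A minimizer can use only points at inner product $\pm1/2$, namely the two cluster mates and the two rival mates. Independence of the three vectors $u_k$ involved forces the rival coefficients to vanish. SSC thus has a unique solution, and its graph consists of the twelve true triangles.

## 6. CONCLUSION

On isotropic data with nearly orthogonal subspaces, the noiseless log-determinant model with the squared angular affinity clusters almost all points when $r\lambda<1$. At every redundancy $2,4,8,\dots$, no magnitude method improves this constant, even on data with a unique answer that SSC recovers. Passing the threshold in the worst case requires information that these methods discard, such as the signs of the representation, or a penalty on its entries.

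The lower bounds use exact algebraic examples and make no claim about random data or benchmark accuracy. They cover the iterates of SCLA, but not arbitrary choices among tied minimizers, nor global minimizers of (1) with $S\ne0$. The exact threshold at redundancies that are not powers of two, in particular for $1<r<2$, remains open.
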